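\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sys}{\mathbf{M}^{\omega}}
\newcommand{\syst}{\mathbf{T}}
\newcommand{\ctr}{\mathsf{c}}
\newcommand{\wk}{\mathsf{w}}
\newcommand{\clo}{\mathsf{clo}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\val}[1]{\|#1\|}
\newcommand{\alg}{\mathfrak{A}}
\newcommand{\mach}{\mathcal{K}}
\newcommand{\start}{\mathit{start}}
\newcommand{\pick}{\mathit{pick}}
\newcommand{\wait}{\mathit{wait}}
\newcommand{\back}{\mathit{back}}

\title{Cut-admissibility without cut-elimination\\ for the mu-calculus with contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

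\begin{abstract}
We study Kozen's $\omega$-rule for the modal mu-calculus over multiplicative-additive linear logic with structural rules. If contraction is among the rules, then cut is admissible and the logic has the finite model property; both statements fail for linear and for affine logic. If contraction is the only structural rule, then cut cannot be eliminated effectively: there is a sequent that has a recursive derivation with cut but no recursive cut-free derivation.
\end{abstract}

\section{Introduction}

The modal $\mu$-calculus adds least and greatest fixed points of positive operators to modal logic. A simple kind of deductive system for it goes back to Kozen~\cite{koz88}. It unfolds least fixed points, and it infers a greatest fixed point from its finite approximations by an $\omega$-rule. J\"ager, Kretz and Studer~\cite{jks} prove, by building countermodels, that cut is admissible in such a system. However, the two fixed point rules are not dual to each other, and a cut between them has no obvious reduction. This raises the question whether cut-admissibility for the $\omega$-rule can be turned into a procedure that transforms derivations. We show that, once weakening is dropped, cut is still admissible but no such procedure exists.

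Several procedures are known for related problems. Br\"unnler and Studer~\cite{bs12} treat a fragment in which least fixed points can also be introduced from their finite approximations, so that the rules become dual. Das and Pshenitsyn~\cite{dp26} eliminate cut for dual rules of this kind in linear logic. Mints and Studer~\cite{ms12} use Buchholz' $\Omega$-rule to translate finite proofs with induction and cut into cut-free derivations with the $\omega$-rule, for formulae with one variable. For non-wellfounded and cyclic proofs see \cite{bs25,ak25}. Das, De and Saurin~\cite{dds23} show that, over linear logic, the $\omega$-rule yields strictly more theorems than non-wellfounded proofs do.

The difference between admissibility and elimination is often only one of method. In a finitary calculus that admits cut, one can search for a cut-free proof. In arithmetic, every true sentence has a recursive derivation with the $\omega$-rule~\cite{sho59}. For Kozen's rule the difference turns out to be one of computability.

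We consider the system of~\cite{ms12} with arbitrarily many variables, with multisets as sequents, and with a set $R$ of structural rules. We prove the following.
\begin{enumerate}
\item If $R$ contains contraction, then cut is admissible, and derivability coincides with validity in all complete algebras and with validity in all finite algebras (Theorem~\ref{th:adm}). The case of contraction together with weakening is the classical one of~\cite{koz88,jks}. If $R$ is empty or contains only weakening, then cut is not admissible and the finite model property fails (Theorem~\ref{th:affine}).
\item If $R$ contains only contraction, then derivability is $\Pi^0_1$-complete and no algorithm removes a single cut. This holds already for formulae with one variable and without modalities (Theorem~\ref{th:one}). In particular, the $\omega$-rule cannot be replaced by induction or by any other recursively enumerable proof system.
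\item If $R$ contains only contraction, then there is a fixed sequent, with three variables, that has a recursive derivation with cut but no recursive cut-free derivation (Theorem~\ref{th:main}).
\end{enumerate}
The last two results do not exclude a procedure for the classical system. They show that any such procedure must introduce weakening into some derivation that did not use it (Corollary~\ref{cor:classical}). Nor do they conflict with~\cite{ms12}, where the input is a finite proof.

For the first result we combine two known uses of well-quasi-orders. One is Kozen's~\cite{koz88}, applied to formulae labelled with ordinals; see also~\cite{ajl19}. The other is that of Lafont~\cite{laf97} and of Okada and Terui~\cite{ot99}, applied to multiplicities in logics without fixed points. Contraction makes the two orders point in the same direction, whereas weakening makes them point in opposite directions. Our models are syntactic phase spaces in the style of Okada~\cite{oka99}. These are used for structural rules in~\cite{cgt12} and for fixed points in~\cite{djs22,sgs26}. For the other two results we read contraction as an error that increases a counter, as Urquhart~\cite{urq99} does, and we control these errors by a budget, as in Mayr's work on lossy machines~\cite{may03}. The new point is that a cut allows a choice to be made separately in each premise of the $\omega$-rule, whereas a cut-free derivation has to make it once, below that rule.

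\section{Syntax and semantics}

We take countably many atomic propositions $p$, their negations $\ov p$, and variables $X,Y,Z,\ldots$.

\begin{definition}
\emph{Operator forms} are given by the grammar
\[
A ::= p \mid \ov p \mid X \mid 1 \mid 0 \mid \top \mid \bot \mid A\cdot A \mid A+A \mid A\land A \mid A\lor A \mid \Box A \mid \Diamond A \mid \mu X.A \mid \nu X.A .
\]
A \emph{formula} is an operator form without free variables. A \emph{sequent} is a finite multiset of formulae.
\end{definition}

Here $\cdot$ and $+$ are multiplicative conjunction and disjunction, with units $1$ and $0$. We identify forms that differ only in the names of bound variables. A formula \emph{has $n$ variables} if it can be written with $n$ variable names. The negation $\lnot A$ leaves variables unchanged and exchanges $p$ with $\ov p$, $1$ with $0$, $\top$ with $\bot$, $\cdot$ with $+$, $\land$ with $\lor$, $\Box$ with $\Diamond$, and $\mu$ with $\nu$. We write $A(B)$ for the result of substituting $B$ for $X$, and we set $A^0(B):=B$ and $A^{n+1}(B):=A(A^n(B))$.

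A \emph{structural rule} is given by a number $m\geq 1$ and a finite set $E\subseteq\mathbb N^m$. Its instances are
\[
\frac{\Gamma,\Delta_1^{e_1},\ldots,\Delta_m^{e_m}\quad\text{for all } e\in E}{\Gamma,\Delta_1,\ldots,\Delta_m},
\]
where $\Delta^n$ stands for $n$ copies of $\Delta$. For $m=1$, the set $E=\{2\}$ gives \emph{contraction} $\ctr$, and $E=\{0\}$ gives \emph{weakening} $\wk$. Throughout, $R$ is a set of structural rules.

\begin{definition}
An \emph{$R$-algebra} is a complete lattice with a commutative monoid structure $(\cdot,1)$, an order-reversing involution $\lnot$, and a monotone map $\Box$ such that, with $0:=\lnot 1$,
\begin{enumerate}
\item $x\leq y$ if and only if $x\cdot\lnot y\leq 0$,
\item $1\leq\Box 1$ and $\Box x\cdot\Box y\leq\Box(x\cdot y)$,
\item $x_1\cdots x_m\leq\bigvee_{e\in E}x_1^{e_1}\cdots x_m^{e_m}$ for every rule $(m,E)$ in $R$.
\end{enumerate}
\end{definition}

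We set $x+y:=\lnot(\lnot x\cdot\lnot y)$ and $\Diamond x:=\lnot\Box\lnot x$. By the first condition, $x\cdot y\leq z$ is equivalent to $x\leq\lnot y+z$. Hence multiplication preserves joins. A valuation of the atomic propositions and an assignment $\rho$ to the variables determine a value $\val A_\rho$, where $\mu$ and $\nu$ denote least and greatest fixed points. For formulae we omit $\rho$, and we have $\val{\lnot A}=\lnot\val A$.

A sequent $A_1,\ldots,A_n$ is \emph{true} if $\lnot\val{A_1}\cdots\lnot\val{A_n}\leq 0$. It is \emph{valid} if it is true in all $R$-algebras under all valuations, and \emph{finitely valid} if this holds for all finite $R$-algebras. The \emph{finite model property} says that these notions agree. For $R=\{\ctr,\wk\}$, the finite $R$-algebras are the powerset algebras of finite Kripke frames.

We will obtain algebras as follows. Let $S$ be a commutative monoid with unit $\varepsilon$, and let the relation $\rhd$ be a submonoid of $S\times S$. Let $D\subseteq S$ be closed under the rules of $R$, where the comma is read as the product of $S$. For $U\subseteq S$ put $U^\perp:=\{s : st\in D\text{ for all }t\in U\}$. Sets of this form are called \emph{facts}. The least fact containing $U$ is $U^{\perp\perp}$.

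\begin{lemma}\label{l:phase}
The facts, ordered by inclusion, form an $R$-algebra with $0=D$ under the operations
\[
\lnot U:=U^\perp,\quad U\cdot V:=(UV)^{\perp\perp},\quad 1:=\{\varepsilon\}^{\perp\perp},\quad
\Box U:=\{s : s\rhd t\text{ for some }t\in U\}^{\perp\perp}.
\]
\end{lemma}
\begin{proof}
Apart from $\Box$ and $R$, this is Girard's phase semantics~\cite{gir87}. It rests on the inclusion $U^{\perp\perp}V^{\perp\perp}\subseteq(UV)^{\perp\perp}$. Since $\rhd$ is a submonoid, the same inclusion yields the conditions on $\Box$. Now let $(m,E)\in R$, let $t_i\in U_i$, and let $V$ be the union of the sets $U_1^{e_1}\cdots U_m^{e_m}$ for $e\in E$. If $s\in V^\perp$, then $st_1^{e_1}\cdots t_m^{e_m}\in D$ for all $e\in E$, and hence $st_1\cdots t_m\in D$. Thus $U_1\cdots U_m\subseteq V^{\perp\perp}$.
\end{proof}

\section{System $\sys_R$}

System $\sys_R$ has the axioms and rules of Figure~\ref{fig:sys} together with the rules in $R$. We write $\sys_R\vdash\Gamma$ if $\Gamma$ has a derivation, and $\sys_R\vdash_0\Gamma$ if it has a cut-free one.

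\begin{figure}[ht]
\centering
\fbox{\parbox{.92\linewidth}{
\[
p,\ov p \qquad\qquad \Gamma,\top \qquad\qquad 1 \qquad\qquad \frac{\Gamma}{\Gamma,0}
\]
\[
\frac{\Gamma,A,B}{\Gamma,A+B}\qquad
\frac{\Gamma,A\qquad\Delta,B}{\Gamma,\Delta,A\cdot B}\qquad
\frac{\Gamma,A_i}{\Gamma,A_1\lor A_2}\qquad
\frac{\Gamma,A\qquad\Gamma,B}{\Gamma,A\land B}\qquad
\frac{\Gamma,A}{\Diamond\Gamma,\Box A}
\]
\[
\frac{\Gamma,A(\mu X.A)}{\Gamma,\mu X.A}\;(\clo)\qquad
\frac{\Gamma,A^n(\top)\quad\text{for all }n}{\Gamma,\nu X.A}\;(\omega)\qquad
\frac{\Gamma,A\qquad\Delta,\lnot A}{\Gamma,\Delta}\;(\mathsf{cut})
\]
}}
\caption{System $\sys_R$ without its structural rules}
\label{fig:sys}
\end{figure}

\begin{definition}
A \emph{derivation} is a well-founded tree of finite sequences of natural numbers that is correctly labelled with instances of axioms and rules. It is \emph{recursive} if the tree and its labelling are recursive. A \emph{cut-elimination procedure} for a class of derivations is a partial recursive function that maps each index of a recursive derivation in the class to an index of a recursive cut-free derivation of the same sequent.
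\end{definition}

\begin{lemma}\label{l:sound}
If\/ $\sys_R\vdash\Gamma$, then $\Gamma$ is finitely valid.
\end{lemma}
\begin{proof}
A sequent $\Gamma,A$ is true just if the product of the negated values of $\Gamma$ is below $\val A$. With this, the conditions on $R$-algebras show that the axioms are true and that all rules except $\omega$ preserve truth. In a finite algebra we have $\val{\nu X.A}=\val{A^n(\top)}$ for some $n$, so $\omega$ preserves truth as well.
\end{proof}

\begin{lemma}\label{l:id}
For every formula $N=\nu X.A$, the sequent $\lnot N,A(N)$ has a recursive cut-free derivation. An index for it can be computed from $N$.
\end{lemma}
\begin{proof}
By induction on the length of an operator form $F$, we turn cut-free derivations of sequents $B_j,C_j$, one for each free variable of $F$, into a cut-free derivation of $(\lnot F)(\vec B),F(\vec C)$. Only the fixed point cases need attention, and by symmetry we may assume $F=\nu X.F_0$. Let $P:=(\lnot F)(\vec B)$, and let $Q_n$ be the $n$-th approximation of $F(\vec C)$. The sequent $P,Q_0$ is an axiom. From $P,Q_n$ the induction hypothesis gives $(\lnot F_0)(P,\vec B),Q_{n+1}$, and $\clo$ gives $P,Q_{n+1}$. Now apply $\omega$.

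This construction is effective on indices. Taking $F:=A(N)$ yields $\lnot(A(N)),A(N)$, and $\clo$ finishes the derivation.
\end{proof}

Thus one cut leads from $\Gamma,N$ to $\Gamma,A(N)$. All cuts in our examples have this form. Without contraction they may be indispensable.

\begin{theorem}\label{th:affine}
Let $R\subseteq\{\wk\}$. Then cut is not admissible in $\sys_R$, and the finite model property fails. Both failures occur for formulae with one variable and without modalities.
\end{theorem}
\begin{proof}
For atomic propositions $a$ and $b$ let
\[
G:=\mu X.(\ov b\lor(\ov a+X)),\qquad F:=a\cdot(b\cdot(\ov b+X)),\qquad N:=\nu X.F .
\]
By induction on $n$ we derive $\ov a^{\,n},\ov b,F^n(\top)$, and from this $G,F^n(\top)$. Hence $G,N$ is derivable, and a cut yields $G,F(N)$. By Lemma~\ref{l:sound} the latter sequent is finitely valid. We show that it is neither valid nor derivable without cut.

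Consider the chain $K$ with the elements
\[
1>a>a^2>\cdots>b>ab>a^2b>\cdots>g>o .
\]
It becomes a commutative ordered monoid if we let $ag=g$, $ao=o$, and $xy=o$ whenever $x,y\leq b$. Every nonempty subset has a maximum, so $x\to y:=\max\{z: xz\leq y\}$ exists. Following~\cite{jen03}, place a reversed copy $\{\lnot x:x\in K\}$ below $K$ and put $x\cdot\lnot y:=\lnot(x\to y)$ and $\lnot x\cdot\lnot y:=\lnot 1$. Multiplication is associative since $xy\to z=x\to(y\to z)$ and $x\to 1=1$. Moreover, $x\to y=1$ just if $x\leq y$. With $\Box$ the identity, we thus get a $\{\wk\}$-algebra.

Interpret $a$ and $b$ by themselves. Then $\lnot g$ is a prefixed point of the operator of $G$, so $\lnot\val G\geq g$. Further, $\val{F^n(\top)}=a^nb$ for $n\geq1$, the meet of these values is $g$, and $F$ maps $g$ to $ab(b\to g)=abb=o$. Hence $G,F(N)$ is false. It remains false if we evaluate every $\nu$-formula as the meet of its finite approximations. Under that evaluation operator forms are still monotone, and all rules except cut preserve truth. So there is no cut-free derivation.
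\end{proof}

\section{System $\syst_\kappa$}

In this section and the next we fix a sequent $\Sigma$. For every infinite ordinal $\kappa$ we introduce an intermediate system whose formulae are subterms of $\Sigma$ labelled with ordinals.

Rename variables so that none is bound twice in $\Sigma$. List the fixed point subterms of $\Sigma$ from left to right as $\sigma_iX_i.A_i$ for $1\leq i\leq k$. The free variables of $A_i$ are then among $X_1,\ldots,X_i$. Let $\mathit{Sub}$ consist of the subterms of $\Sigma$, the negations of its literals, and $X_1,\ldots,X_k$.

A \emph{label} is a tuple $s\in\kappa^k$, and $s[i:=\beta]$ is the result of changing its $i$-th entry to $\beta$. A \emph{labelled form} is an expression $B^s$ with $B\in\mathit{Sub}$. We identify $X_i^s$ and $X_i^t$ if $s$ and $t$ agree in their first $i$ entries. We write $\Sigma^\circ$ for $\Sigma$ with the label $(0,\ldots,0)$ on every formula.

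System $\syst_\kappa$ derives finite multisets of labelled forms. It has the axioms of $\sys_R$ with arbitrary labels, and it has the structural rules in $R$. It also has the rules for $0,+,\cdot,\lor,\land,\Box$, where a form that is decomposed passes its label to its immediate subterms. There is no cut rule. The fixed point rules are
\[
\frac{\Gamma,A_i^s}{\Gamma,(\mu X_i.A_i)^s}\qquad\qquad\frac{\Gamma,A_i^s}{\Gamma,X_i^s}
\]
if $\sigma_i=\mu$, and
\[
\frac{\Gamma,A_i^{s[i:=\beta]}\quad\text{for all }\beta<\kappa}{\Gamma,(\nu X_i.A_i)^s}\qquad\qquad
\frac{\Gamma,A_i^{s[i:=\beta]}\quad\text{for all }\beta<s_i}{\Gamma,X_i^s}
\]
if $\sigma_i=\nu$.

\begin{lemma}\label{l:erase}
\begin{enumerate}
\item If\/ $\syst_\omega\vdash\Sigma^\circ$, then $\sys_R\vdash_0\Sigma$.
\item If\/ $\syst_\kappa\vdash\Sigma^\circ$ for all infinite $\kappa$, then $\Sigma$ is valid.
\end{enumerate}
\end{lemma}
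\begin{proof}
For the first claim we define formulae $\theta_s(X_i)$ by recursion on $i$. Let $F_i$ be $A_i$ with $\theta_s(X_j)$ substituted for $X_j$ for all $j<i$. Put $\theta_s(X_i):=\mu X_i.F_i$ if $\sigma_i=\mu$, and $\theta_s(X_i):=F_i^{\,s_i}(\top)$ if $\sigma_i=\nu$. This formula depends only on $s_1,\ldots,s_i$.

Now replace each $B^s$ by the result of applying $\theta_s$ to $B$. Both rules for $\sigma_i=\mu$ become $\clo$. The rule for $\nu X_i.A_i$ supplies all premises of $\omega$ except the first, which is an axiom. The conclusion of the remaining fixed point rule becomes an axiom if $s_i=0$, and otherwise it coincides with the premise for $\beta=s_i-1$. All other rules are preserved.

For the second claim fix an $R$-algebra, a valuation, and an infinite cardinal $\kappa$ greater than the size of the algebra. We define assignments $\rho_s$ in the same way. Let $f_i$ be the monotone map defined by $A_i$ when $X_j$ has the value $\rho_s(X_j)$ for $j<i$, and let $f_i^\alpha:=\bigwedge_{\beta<\alpha}f_i(f_i^\beta)$. Let $\rho_s(X_i)$ be the least fixed point of $f_i$ if $\sigma_i=\mu$, and $f_i^{s_i}$ if $\sigma_i=\nu$. Give $B^s$ the value $\val B_{\rho_s}$. For $\sigma_i=\nu$, the form $A_i^{s[i:=\beta]}$ then has the value $f_i(f_i^\beta)$, and $f_i^\kappa$ is the greatest fixed point of $f_i$. Hence every rule of $\syst_\kappa$ preserves truth.
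\end{proof}

\section{Admissibility of cut}

Let $S$ be the monoid of finite multisets of labelled forms, and let $D$ consist of those derivable in $\syst_\kappa$. Let $\rhd$ consist of all pairs
\[
(\Diamond B_1)^{s_1},\ldots,(\Diamond B_n)^{s_n}\ \rhd\ B_1^{s_1},\ldots,B_n^{s_n},
\]
where $n\geq0$ and $s_1,\ldots,s_n$ are labels. Let $\alg_\kappa$ be the $R$-algebra given by Lemma~\ref{l:phase}. For a labelled form $B^s$ we write $[B^s]$ for the fact $\{\Gamma : \syst_\kappa\vdash\Gamma,B^s\}$. Note that $U\subseteq[B^s]$ is equivalent to $B^s\in U^\perp$.

\begin{lemma}\label{l:okada}
If\/ $\Sigma$ is true in $\alg_\kappa$ under all valuations, then $\syst_\kappa\vdash\Sigma^\circ$.
\end{lemma}
\begin{proof}
Give each $p\in\mathit{Sub}$ the value $\bigcap_s[p^s]$. We show by induction on $B\in\mathit{Sub}$ that, for all $s$ and $\rho$,
\begin{equation}\label{eq:okada}
\rho(X)\subseteq[X^s]\text{ for all $X$ free in $B$}\quad\Longrightarrow\quad\val B_\rho\subseteq[B^s].
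\end{equation}
\begin{enumerate}
\item For $p$ and for variables this is immediate. For $\ov p$, the axioms give $\ov p^{\,s}\in\val p$, and so $\val p^\perp\subseteq[\ov p^{\,s}]$.
\item In the cases $1,0,\top,\bot,\cdot,\land,\lor,\Box$, the value of $B$ is the least fact containing a certain set. By the induction hypothesis and the corresponding axiom or rule, this set is contained in the fact $[B^s]$. For $\bot$ the set is empty.
\item Let $B=B_1+B_2$. The induction hypothesis gives $B_j^s\in\val{B_j}_\rho^\perp$. Hence every $\Gamma\in\val B_\rho$ satisfies $\syst_\kappa\vdash\Gamma,B_1^s,B_2^s$, and the rule for $+$ applies.
\item Let $B=\Diamond B_1$. From $B_1^s\in\val{B_1}_\rho^\perp$ we get $B^s\in\Box(\val{B_1}_\rho^\perp)=\val B_\rho^\perp$.
\item Let $B=\mu X_i.A_i$, and let $f$ be the map defined by $A_i$ under $\rho$. By the induction hypothesis and the rule for $X_i$ we have $f([X_i^s])\subseteq[A_i^s]\subseteq[X_i^s]$. So the least fixed point $U$ of $f$ is contained in $[X_i^s]$. Therefore $U=f(U)\subseteq[A_i^s]\subseteq[B^s]$.
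\item Let $B=\nu X_i.A_i$, let $f$ be as before, and let $U$ be its greatest fixed point. We show $U\subseteq[A_i^{s[i:=\beta]}]$ by a side induction on $\beta<\kappa$. The side induction hypothesis and the rule for $X_i$ give $U\subseteq[X_i^{s[i:=\beta]}]$. For $j<i$ we have $X_j^{s[i:=\beta]}=X_j^s$. Thus the main induction hypothesis yields $U=f(U)\subseteq[A_i^{s[i:=\beta]}]$. The rule for $\nu X_i.A_i$ now gives $U\subseteq[B^s]$.
\end{enumerate}
By~\eqref{eq:okada}, $\Sigma^\circ$ belongs to the product of the facts $\val B^\perp$ for $B$ in $\Sigma$. Since $\Sigma$ is true, this product is contained in $D$.
\end{proof}

Recall that a quasi-order is a \emph{well-quasi-order} if every infinite sequence has an increasing pair, or equivalently an infinite increasing subsequence. We put $B^s\leq B^t$ if $s\leq t$ in every entry, where for $B=X_i$ only the first $i$ entries count. Labelled forms with different underlying subterms are incomparable. Being a finite union of finite products of well-orders, this is a well-quasi-order. For $\Gamma,\Delta\in S$ we write $\Gamma\sqsubseteq\Delta$ if
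\begin{enumerate}
\item[(a)] there is an injection $h$ from the occurrences in $\Gamma$ to those in $\Delta$ such that $\gamma\leq h(\gamma)$ for all $\gamma$, and
\item[(b)] every element of $\Delta$ lies above some element of $\Gamma$.
\end{enumerate}
This quasi-order is compatible with multiset union.

\begin{lemma}\label{l:wqo}
The relation $\sqsubseteq$ is a well-quasi-order. If $\ctr\in R$, then $D$ is downward closed under~$\sqsubseteq$.
\end{lemma}
\begin{proof}
Let $\Gamma_0,\Gamma_1,\ldots$ be given. By Higman's lemma~\cite{hig52}, (a) defines a well-quasi-order on the finite multisets over any well-quasi-order. So we may assume that (a) holds for $\Gamma_i$ and $\Gamma_j$ whenever $i<j$. For (b) we use a standard argument from the theory of better-quasi-orders. Suppose that (b) fails for all $i<j$, and choose $\delta_{ij}\in\Gamma_j$ above no element of $\Gamma_i$. Then $\delta_{ij}\not\leq\delta_{jl}$ for $i<j<l$. By Ramsey's theorem for pairs, we may assume that all $\delta_{ij}$ have the same underlying subterm. By Ramsey's theorem for triples, we may further assume that there is one entry in which $\delta_{ij}$ exceeds $\delta_{jl}$ for all $i<j<l$. Then $\delta_{01},\delta_{12},\ldots$ yields an infinite descending sequence of ordinals, which is impossible.

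For the second claim, note that derivability in $\syst_\kappa$ is preserved when labels are lowered. This follows by induction on derivations: a lowered conclusion follows, by the same rule, from lowered versions of some or all of the original premises. Now let $\Gamma\sqsubseteq\Delta\in D$. Lower each $h(\gamma)$ to $\gamma$, and lower every other element of $\Delta$ to an element of $\Gamma$. The result is $\Gamma$ together with extra copies of some of its elements. Contraction removes these.
\end{proof}

\begin{lemma}\label{l:finite}
If $\ctr\in R$, then $\alg_\kappa$ is finite.
\end{lemma}
\begin{proof}
Every fact is an intersection of sets $\{\Gamma\}^\perp$, so it suffices to show that there are finitely many of these. Otherwise Lemma~\ref{l:wqo} gives $\Gamma_0\sqsubseteq\Gamma_1\sqsubseteq\cdots$ such that the sets $\{\Gamma_i\}^\perp$ are distinct. Since $D$ is downward closed, these sets are downward closed and strictly decreasing. Choose $\Delta_i\in\{\Gamma_i\}^\perp\setminus\{\Gamma_{i+1}\}^\perp$. There are $i<j$ with $\Delta_i\sqsubseteq\Delta_j$. Then $\Delta_i\in\{\Gamma_j\}^\perp\subseteq\{\Gamma_{i+1}\}^\perp$, a contradiction.
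\end{proof}

\begin{theorem}[Admissibility]\label{th:adm}
Let $R$ be a set of structural rules that contains contraction. For every sequent $\Sigma$ we have
\[
\sys_R\vdash_0\Sigma\iff\sys_R\vdash\Sigma\iff\Sigma\text{ is finitely valid}\iff\Sigma\text{ is valid}.
\]
\end{theorem}
\begin{proof}
Each of the other three statements implies finite validity, trivially or by Lemma~\ref{l:sound}. Conversely, let $\Sigma$ be finitely valid. By Lemmas~\ref{l:finite} and~\ref{l:okada} we get $\syst_\kappa\vdash\Sigma^\circ$ for all infinite $\kappa$. By Lemma~\ref{l:erase}, $\Sigma$ has a cut-free derivation and is valid.
\end{proof}

\section{Counter machines}

From now on let $R=\{\ctr\}$. We write $\sys_\ctr$ for the resulting system.

Let $\Lambda$ be a finite set of atomic propositions, called \emph{letters}, which are divided into \emph{states} and \emph{resources}. A \emph{word} is a finite multiset of letters, written as a product. The set of words over $L\subseteq\Lambda$ is $L^*$. A \emph{configuration} is a word with exactly one occurrence of a state. The sequent $\ov w$ consists of the negated letters of $w$. We write $w\preceq w'$ if $w'$ arises from $w$ by duplicating letters zero or more times. For $w=a_1\cdots a_n$ and a set $L$ of resources we put
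\begin{gather*}
w\cdot A:=a_1\cdot(a_2\cdot(\cdots(a_n\cdot A))),\qquad
w\multimap A:=\ov{a_1}+(\ov{a_2}+(\cdots+(\ov{a_n}+A))),\\
T_L:=\mu X.\Big(1\lor\bigvee_{a\in L}a\cdot X\Big).
\end{gather*}

\begin{definition}
An \emph{instruction} is an expression $u\to(v_1,A_1),\ldots,(v_l,A_l)$ together with a set $L$ of resources. Here $l\geq0$, the words $u$ and $v_j$ are configurations, and the \emph{targets} $A_j$ are operator forms. The instruction \emph{applies} to the configurations $uw$ with $w\in L^*$, and its \emph{successors} are then the pairs $(v_jw,A_j)$. Its operator form is
\[
u\cdot\big((v_1\multimap A_1)\land(\cdots\land((v_l\multimap A_l)\land T_L))\big).
\]
For a nonempty finite set $I$ of instructions, $\langle I\rangle$ is the disjunction of their operator forms.
\end{definition}

We describe $L$ by a proviso on $w$. If there is no proviso, then $L$ contains all resources. For $l=0$ we write $u\to\mathsf{accept}$.

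To analyse derivations we use one model. Take a new symbol $g_U$ for every $\preceq$-downward closed set $U\subseteq\Lambda^*$. Let $S$ be the free commutative monoid on the letters and these symbols, let $\rhd$ be equality, and let $D:=\{wg_U : w\in U\}$. If $stt\in D$, then $t$ is a word and $st\in D$. So Lemma~\ref{l:phase} applies. Each such $U$ is a fact because $U=\{g_U\}^\perp$. Give the letter $a$ the value $\{a\}$. By Theorem~\ref{th:adm}, every derivable sequent is true in this model.

Call a formula \emph{proper} if its value is contained in $\Lambda^*$. We record four observations.
\begin{enumerate}
\item[(P1)] If $\ov w,A$ is derivable, then $w\in\val A$.
\item[(P2)] If $A$ is proper, then $\ov w,A,\ldots,A$ with $n\geq2$ copies of $A$ is not derivable. Indeed, $g_{\Lambda^*}\in\val A^\perp$ and $wg_{\Lambda^*}^n\notin D$.
\item[(P3)] If $A$ and $B$ are proper, then so are $a\cdot A$, $\ov a+A$, $A\lor B$, and $C\land A$ for arbitrary $C$. Here we use that $\Lambda^*$ is a fact and that $\val{\ov a+A}=\{s: as\in\val A\}$. A fixed point formula is proper if its unfolding is.
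\item[(P4)] We have $\val{T_L}\subseteq L^*$, since $L^*$ is a fact and a prefixed point of the operator of $T_L$.
\end{enumerate}
We say that a node of a derivation is \emph{at} $(w,A)$ if its sequent is $\ov{w'},A$ for some $w'\succeq w$.

\begin{lemma}\label{l:read}
Let $I$ be a nonempty finite set of instructions whose targets are formulae. Then $\langle I\rangle$ is proper, and the following hold.
\begin{enumerate}
\item If an instruction of $I$ applies to $w$ with successors $(w_j,A_j)$, then $\ov w,\langle I\rangle$ has a finite cut-free derivation from the sequents $\ov{w_j},A_j$.
\item Given a node at $(w,\langle I\rangle)$ in a cut-free derivation, we can find an instruction of $I$ that applies to some $w'\succeq w$. For each of its successors $(w_j,A_j)$ with $A_j$ proper, we can find a node at $(w_j,A_j)$ strictly above the given one.
\item Given a node at $(w,\mu X.A)$ in a cut-free derivation, with $\mu X.A$ proper, we can find a node at $(w,A(\mu X.A))$ above it. Likewise, if $\nu X.A$ is proper, we can pass from $(w,\nu X.A)$ to $(w,A^n(\top))$ for any $n$ that we choose.
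\end{enumerate}
The searches in the last two claims are effective in the derivation.
\end{lemma}
\begin{proof}
Properness follows from (P3) and (P4). For the first claim we apply the rules for $\lor$, $\cdot$, $\land$ and $+$. This leaves a sequent $\ov v,T_L$ with $v\in L^*$, which is derived by induction on the length of $v$.

Consider a node with sequent $\ov v,B$, where $B$ is proper and begins with a binary connective or a fixed point operator. Its rule is either contraction or the rule for $B$. By (P2), contraction can only duplicate letters. By well-foundedness, we reach the rule for $B$ after finitely many contractions. This proves the third claim.

For the second claim we repeat this step. The rules for $\lor$ select an instruction, say with left side $u$ and set $L$. At a formula $a\cdot B$, the left premise must be $\ov a,a$ by (P1), and we follow the right premise. Having passed all letters of $u$, we reach the conjunction with a context $\ov v$ such that $w\preceq uv$. Following the conjunction to $T_L$ shows $v\in L^*$, by (P1) and (P4). So the instruction applies to $w':=uv$. If $A_j$ is proper, then following the $j$-th conjunct and the rules for $+$ leads to a node at $(v_jv,A_j)$.
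\end{proof}

A \emph{machine} is a deterministic counter machine with initial state $q_0$, two input counters $a,b$ that are never incremented, and work counters $r_1,\ldots,r_m$ that are initially zero. In each state it halts, or increments a work counter, or tests a counter and decrements it if it is positive. From an index of a recursively enumerable set of pairs one can compute a machine that halts exactly on these pairs~\cite{min67}.

For a machine $\mach$, we take as states those of $\mach$ and four new ones: $\start$, $\pick$, $\wait$ and $\back$. The resources are $a,b,a',b'$ and the \emph{fuel letters} $c,d,r_1,\ldots,r_m$. The set $\mathit{Sim}$ consists of the following instructions, where $u\to v$ abbreviates $u\to(v,Z)$.
\begin{enumerate}
\item[(S1)] $qc\to q'r_j$, if $\mach$ in state $q$ increments $r_j$ and goes to $q'$.
\item[(S2)] $qcr_j\to q'dd$, or $qca\to q'da'$, or $qcb\to q'db'$, if $\mach$ in state $q$ tests $r_j$, $a$ or $b$, respectively, and goes to $q'$ after decrementing.
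\item[(S3)] $qc\to q'd$, provided the tested counter does not occur, if $\mach$ in state $q$ tests a counter and goes to $q'$ when it is zero.
\item[(S4)] $q\to\back$, provided $c$ does not occur, for every state $q$ of $\mach$.
\item[(S5)] $\back\,a'\to\back\,a$, \ $\back\,b'\to\back\,b$, \ $\back\,d\to\back\,c$, \ and $\back\,r_j\to\back\,c$.
\item[(S6)] $\back\,c\to q_0$, provided only $a,b,c$ occur.
\end{enumerate}
A \emph{run} is a finite sequence of configurations, each of which arises from the previous one by an instruction of $\mathit{Sim}$ or by duplicating a resource that occurs in it.

\begin{lemma}\label{l:run}
\begin{enumerate}
\item If $\mach$ makes at least $t$ steps on input $(x,y)$, then there is a run without duplications from $q_0a^xb^yc^t$ to $\back\,a^xb^y$.
\item If there is a run from $q_0a^xb^yc^t$ to $\back\,a^{x'}b^{y'}$, then $\mach$ makes at least $t$ steps on some input $(x'',y'')$ with $x\leq x''\leq x'$ and $y\leq y''\leq y'$.
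\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, simulate $t$ steps and use (S4) and (S5) to reach $\back\,a^xb^yc^t$. If $t>0$, apply (S6) and repeat with $t-1$.

For the second claim, note that the total number of letters $a$ and $a'$ never decreases, and likewise for $b$ and $b'$. This settles the case $t=0$. The number of fuel letters is unchanged by (S1)--(S5), and it drops by one under (S6).

Let $t>0$, and consider the last configuration of the form $q_0a^{x_1}b^{y_1}c^{t_1}$ with $t_1\geq t$. The run ends without fuel, so (S6) is applied afterwards. Its first application gives a configuration of the same shape, which must have fewer than $t$ letters $c$. Hence no fuel letter is duplicated in between. Consider the segment from the chosen configuration to the next application of (S4). It consists of exactly $t_1$ applications of (S1)--(S3) and some duplications of $a,b,a',b'$.

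Let $x''$ be $x_1$ plus the number of duplications of $a$ in the segment, and define $y''$ similarly. These numbers lie within the required bounds. At each point of the segment, take the value of the counter $a$ to be the number of letters $a$ plus the number of their duplications still to come in the segment. Once $a$ is absent, it stays absent in the segment. So this value is zero whenever (S3) is used for $a$, and it is positive whenever (S2) is used for $a$. The same holds for $b$. Thus the segment describes $t_1$ steps of $\mach$ on $(x'',y'')$.
\end{proof}

\section{Cut elimination}

We begin with the one-variable fragment, where we show that cut cannot be eliminated uniformly.

\begin{theorem}\label{th:one}
Consider $\sys_\ctr$ restricted to formulae with one variable and without modalities.
\begin{enumerate}
\item Derivability is $\Pi^0_1$-complete.
\item There is no cut-elimination procedure for the derivations that contain a single cut.
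\end{enumerate}
\end{theorem}
\begin{proof}
Given a machine $\mach$, let $I_0$ consist of $\mathit{Sim}$ and the instruction $\back\to\mathsf{accept}$, provided only $a,b$ occur. Put $C:=\mu Z.\langle I_0\rangle$. Let $I_1$ consist of
\[
\pick\to(\wait\,a,X),\qquad \pick\to(\wait\,b,X),\qquad \wait\to(\wait\,c,X),(q_0,C).
\]
Put $G:=\langle I_1\rangle$ and $N:=\nu X.G$, and let $\Gamma_\mach$ be the sequent $\ov{\pick},G(N)$. All its fixed point subterms are closed, so it has one variable. The formulae $C$, $N$ and $G^n(\top)$ for $n\geq1$ are proper.

Suppose that $\mach$ runs forever on $(1,0)$ or on $(0,1)$. Given $n$, we compute one of these inputs on which $\mach$ makes at least $n$ steps, say $(1,0)$. By the first claims of Lemmas~\ref{l:read} and~\ref{l:run}, we get finite cut-free derivations of $\ov{q_0ac^t},C$ for all $t\leq n$. By induction on $j$ we derive $\ov{\wait\,ac^t},G^j(\top)$ whenever $t+j\leq n$. This yields $\ov{\pick},G^n(\top)$. Now $\omega$ gives $\ov{\pick},N$, and a cut with Lemma~\ref{l:id} gives $\Gamma_\mach$. This derivation is recursive and has one cut, and its index is computed from $\mach$.

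Conversely, take any cut-free derivation of $\Gamma_\mach$. Lemma~\ref{l:read} finds a node at $(\wait\,a,N)$ or at $(\wait\,b,N)$. We say accordingly that the derivation \emph{selects} $a$ or $b$. Suppose it selects $a$, and let $t$ be given. Pass to $G^{t+1}(\top)$, follow the first successor of the instruction for $\wait$ $t$ times, and then follow the second. We reach a node at $(q_0a^xc^{t'},C)$ with $x\geq1$ and $t'\geq t$. From there Lemma~\ref{l:read} traces a run, in which $b$ never occurs. By well-foundedness it ends with the accepting instruction. By Lemma~\ref{l:run}, $\mach$ makes at least $t$ steps on some input $(x'',0)$ with $x''\geq1$. The case of $b$ is symmetric.

If $\mach$ never tests its input counters, it follows that $\Gamma_\mach$ is derivable just if $\mach$ runs forever. Here we use Theorem~\ref{th:adm} to pass to a cut-free derivation. Hence derivability is $\Pi^0_1$-hard. It is in $\Pi^0_1$ since it coincides with finite validity.

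For the second claim let $\varphi_0,\varphi_1,\ldots$ be the standard enumeration of the partial recursive functions. Let $\mach_e$ test $a$ once and never test its input again. If $a$ was positive, it halts just if $\varphi_e(e)=0$. Otherwise it halts just if $\varphi_e(e)=1$. For every $e$, the machine $\mach_e$ runs forever on $(1,0)$ or on $(0,1)$. So a cut-elimination procedure would give, uniformly in $e$, a recursive cut-free derivation of $\Gamma_{\mach_e}$. Put $f(e):=0$ if this derivation selects $a$, and $f(e):=1$ if it selects $b$. Then $f$ is total and recursive, and $\varphi_e(e)=f(e)$ holds for no $e$. This is impossible.
\end{proof}

This leaves open whether each single sequent has a recursive cut-free derivation. We cannot simply merge the sequents above into one. By Lemma~\ref{l:wqo}, the derivable labelled sequents over a fixed $\Sigma$ have a complement with finitely many minimal elements, so for $\kappa=\omega$ they form a decidable set. We therefore arrange that a wrong choice can be repaired by contraction, but only at the price of increasing a counter that has to reach zero. Repeated wrong choices then produce an infinite branch.

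\begin{theorem}\label{th:main}
There is a sequent, with three variables and without modalities, that has a recursive derivation in $\sys_\ctr$ and a cut-free derivation in $\sys_\ctr$, but no derivation that is both recursive and cut-free.
\end{theorem}
\begin{proof}
Let $W_0,W_1,\ldots$ be the standard enumeration of the recursively enumerable sets of pairs. Call $x+y$ the \emph{level} of $(x,y)$. Let $K$ consist, for all $e$ and all $k\geq3(e+1)$, of the first three pairs of level $k$ that are enumerated into $W_e$, or all of them if there are fewer. Then $K$ is recursively enumerable, and it contains at most $k$ of the $k+1$ pairs of level $k$. Let $\mach$ halt exactly on $K$. On every level there is an input on which $\mach$ runs forever.

Let $I$ consist of $\mathit{Sim}$ and the following instructions.
\begin{enumerate}
\item[(C1)] $\start\to(\start\,b,X),(\pick,Y)$.
\item[(C2)] $\pick\to\mathsf{accept}$, provided no resource occurs.
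\item[(C3)] $\pick\,a\to(\pick\,b,Z)$ and $\pick\,b\to(\pick\,a,Z)$.
\item[(C4)] $\pick\to(\wait,X)$.
\item[(C5)] $\wait\to(\wait\,c,X),(q_0,Z)$.
\item[(C6)] $\back\,a\to(\pick,Y)$ and $\back\,b\to(\pick,Y)$, provided only $a,b$ occur.
\end{enumerate}
We put
\[
F(X,Y):=\mu Z.\langle I\rangle,\quad P:=\mu Y.F(\nu X.F(X,Y),Y),\quad H(X):=F(X,P),\quad N:=\nu X.H .
\]
The unfolding of $P$ is $H(N)$. In the unfolding of $H(B)$, the targets $X$, $Y$ and $Z$ become $B$, $P$ and $H(B)$. The formulae $P$, $N$ and all $H(B)$ are proper. We claim that the sequent $\ov{\start},P$ is as required.

\medskip\noindent\emph{A recursive derivation.}
By recursion on $k$ we derive $\ov{\pick\,w},P$ for all $w\in\{a,b\}^*$ of length $k$. For $k=0$ we use (C2). Let $k>0$. By $\clo$, a cut with Lemma~\ref{l:id}, and $\omega$, it suffices to derive $\ov{\pick\,w},H^n(\top)$ for each $n\geq1$.

Compute an input $(x,y)$ of level $k$ on which $\mach$ makes at least $n$ steps. We now follow instructions by means of Lemma~\ref{l:read}. Use (C3) to change $w$ into $a^xb^y$, then use (C4), and then use (C5) until its first target is $\top$. The remaining premises are
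\[
\ov{q_0a^xb^yc^t},\,H^{n-1-t}(\top)\qquad\text{for }0\leq t<n-1 .
\]
By Lemma~\ref{l:run} and (C6), each of them has a finite derivation from a sequent $\ov{\pick\,w'},P$ with $w'$ of length $k-1$. That sequent has already been derived.

Using (C1), we next derive $\ov{\start\,b^k},H^n(\top)$ for all $k$, by induction on $n$. Then $\omega$, a cut and $\clo$ yield $\ov{\start},P$. All steps are effective, so this derivation is recursive. By Theorem~\ref{th:adm} there is also a cut-free derivation.

\medskip\noindent\emph{No recursive cut-free derivation.}
Suppose that $\mathcal D$ is a recursive cut-free derivation of $\ov{\start},P$. Given a number $e$, we walk upwards in $\mathcal D$ by Lemma~\ref{l:read} and enumerate pairs along the way. By the recursion theorem, we may choose $e$ such that the enumerated set is $W_e$.

We first follow (C1) to a node at $(\start\,b,N)$ and pass to $H^{3(e+1)}(\top)$.  We follow the first successor of (C1) until the formula is $H(\top)$, and then we follow the second. This gives a node at $(\pick\,w,P)$, where $w\in\{a,b\}^*$ has length at least $3(e+1)$. From a node of this kind we perform the following \emph{round}.
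\begin{enumerate}
\item Pass to $H(N)$ and follow the instructions chosen by $\mathcal D$. Since $w$ is nonempty, (C2) does not apply. By well-foundedness, (C3) is used only finitely often. So (C4) leads to a node at $(\wait\,a^xb^y,N)$, where $k:=x+y$ is at least the length of $w$. We call $k$ the level of the round.
\item Enumerate $(x,y)$, $(x+1,y)$ and $(x,y+1)$. Wait until $\mach$ has halted on all three inputs, and let $t$ exceed the three running times.
\item Pass to $H^{t+1}(\top)$. Follow the first successor of (C5) $t$ times, and then follow the second. This gives a node at $(q_0a^{x_1}b^{y_1}c^{t_1},H(\top))$ with $x_1\geq x$, $y_1\geq y$ and $t_1\geq t$.
\item Follow the instructions chosen by $\mathcal D$. They form a run. By well-foundedness it ends in a configuration $\back\,a^{x'}b^{y'}$ to which (C6) is applied. This gives a node at $(\pick\,w',P)$, where $w'\in\{a,b\}^*$ has length $x'+y'-1$.
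\end{enumerate}
Suppose a round is completed. By Lemma~\ref{l:run}, $\mach$ makes at least $t$ steps on some input $(x'',y'')$ with $x\leq x''\leq x'$ and $y\leq y''\leq y'$. By the choice of $t$, this input is none of the three enumerated pairs. Hence $x'+y'\geq k+2$, and $w'$ has length at least $k+1$. So the next round can start, and its level is greater than $k$.

It follows that $W_e$ has at most three pairs on any level $k$: one from a round of level $k$, and two from a round of level $k-1$. Moreover, all its pairs have level at least $3(e+1)$. Both statements hold whether or not the waiting in the second step always ends. Therefore $W_e\subseteq K$, so the waiting does always end, and every round is completed. The walk is then an infinite branch of $\mathcal D$, which contradicts well-foundedness.
\end{proof}

Finally we return to the classical system, with both structural rules made explicit.

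\begin{corollary}\label{cor:classical}
Every cut-elimination procedure for $\sys_{\{\ctr,\wk\}}$ maps some derivation without weakening to a derivation with weakening, although its endsequent has a cut-free derivation without weakening.
\end{corollary}
\begin{proof}
Apply the procedure to the recursive derivation of Theorem~\ref{th:main}. If the result did not use weakening, it would be a recursive cut-free derivation in $\sys_\ctr$.
\end{proof}

\end{document}
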